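# SUBSAMPLES, HALF-SAMPLES AND SECOND DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babu (1992) showed that, for the mean of a non-lattice population with a finite moment of order greater than three, the subsample and half-sample histograms are normal up to an error $o(n^{-1/2})$. He also showed that standardized subsamples containing a fraction $(1-1/\sqrt5)/2$ of the data recover the missing skewness term. We give a short proof of this theorem, assuming only non-latticeness and a finite third moment. No limit theorem for finite populations is quoted. The usual bivariate expansion is replaced by an elementary comparison with independent selection, obtained by taking a second difference in the subsample size. We also give a short proof of Babu's representation of subsample quantiles, for independent continuous observations whose average density is bounded away from zero and uniformly Hölder of order at least $1/2$ near the quantile.

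*Key words and phrases:* Half-sample method, sampling without replacement, Bernoulli sampling, Edgeworth expansion, skewness, Bahadur's representation.

## 1. Introduction

Hartigan (1969) proposed judging the accuracy of a statistic from its values on subsets of the data. The main theorem of Babu (1992), his Theorem 3.2, determines the second order behavior of this proposal for the mean of a non-lattice population with a finite moment of order greater than three. Skewness is lost if one uses all subsets, or all subsets of half the size. It is recovered at the sampling fraction $(1-1/\sqrt5)/2$, as Wu (1990) found independently.

Babu deduces the theorem from the finite population Edgeworth expansion of Babu and Singh (1985), and nearly all the work lies in that expansion. Related expansions are due to Robinson (1978) and Bickel and van Zwet (1978). The standard route starts from the integral formula of Erdős and Rényi (1959). One expands the joint characteristic function of the sum and the size of a Bernoulli sample, controls the remainder in both variables, integrates out the second variable, and divides by a local expansion of a binomial probability. The simplest treatment known to us, that of Bin Mohamed and Mirakhmedov (2013), follows this plan. Roos (2020) takes another route, through an identity for permanents, and obtains a Berry–Esseen bound.

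We replace those four steps by one inequality. Suppose that $\sum a_j=0$ and $\sum a_j^2=1$, and let $W_k$ be the sum of $k$ of the numbers $a_1,\dots,a_n$, drawn without replacement. Then

$$
\Big|Ee^{itW_k}-\prod_{j=1}^n\Big(1-\frac kn+\frac kn e^{ita_j}\Big)\Big|\le\frac{t^2+t^4}{n}. \tag{1.1}
$$

The reason is that the product is a binomial average of the sequence $m\mapsto Ee^{itW_m}$, whose second differences are of order $n^{-2}$. Once (1.1) is known, it is enough to apply Taylor's formula, in one variable, to the product.

The comparison of fixed size sampling with Bernoulli sampling goes back to Hájek (1960), who used it for the central limit theorem. Filmus and Mossel (2019) compare nearby sample sizes to prove an invariance principle for polynomials. Our averaging step is the classical error estimate for Bernstein polynomials, and our bound for large $t$ is a standard consequence of the Erdős–Rényi formula. The contribution here is the second difference estimate, which makes Hájek's comparison accurate enough to retain the skewness term. No novelty is claimed for the resulting expansion.

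Section 2 fixes the notation and Section 3 treats the mean. Section 4 treats the quantile representation, which has the longest proof in Babu's paper. The supporting estimates are proved in full in the Appendix. Apart from basic limit theory, we quote only Esseen's smoothing inequality, the classical expansion for an i.i.d. mean (which Babu also quotes) and, for quantiles, Bernstein's inequality.

## 2. Description of the sampling schemes

Let $S$ be the class of all subsets of $\{1,\dots,n\}$, let $S_k$ consist of those of size $k$, and put $H=S_{[n/2]}$. For observations $Y_1,\dots,Y_n$, write $\bar Y$ for their mean and $\sigma_n^2=n^{-1}\sum(Y_j-\bar Y)^2$. Let $\bar Y_s$ be the mean over $s\in S$, with $\bar Y_\emptyset=0$. A class $\mathcal C\subset S$ gives the histogram

$$
D_{\mathcal C}(x)=|\mathcal C|^{-1}\#\{s\in\mathcal C:\sqrt n(\bar Y_s-\bar Y)\le x\}.
$$

The subsample and half-sample estimates are $D_S$ and $D_H$.

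For a given size $k$ we always write $p=k/n$ and $q=1-p$. If $0<k<n$, the standardized histogram for this size is

$$
J_k(x)=|S_k|^{-1}\#\{s\in S_k:\sqrt{np/q}\,(\bar Y_s-\bar Y)\le x\},
$$

so that

$$
D_{S_k}(x)=J_k\big(x\sqrt{p/q}\big). \tag{2.1}
$$

In Bernoulli sampling, each index is selected independently with a common probability, called the rate. The size $N$ of the selected set is binomial, and given $N=m$ the set is uniform on $S_m$. Rate $1/2$ gives the uniform distribution on $S$. A mode of $N$ is the likeliest of $n+1$ values, so

$$
P(N=k)\ge\frac1{n+1} \tag{2.2}
$$

if the rate is $k/n$, and also if the rate is $1/2$ and $k=[n/2]$.

## 3. Subsample estimates for the sample mean

Let $Y_1,Y_2,\dots$ be i.i.d. with mean $\mu$, variance $\sigma^2$ and skewness $\gamma=E(Y_1-\mu)^3/\sigma^3$. Recall that $Y_1$ is non-lattice if $|Ee^{iuY_1}|<1$ for all $u\ne0$; this implies $\sigma>0$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $c_k=(q-p)/\sqrt{pq}$. The following expansion is derived from (1.1) in the Appendix.

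**THEOREM 3.1.** *Suppose that $Y_1$ is non-lattice and $E|Y_1|^3<\infty$, and let $0<\delta<1/2$. With probability 1,*

$$
J_k(y\sigma_n)=\Phi(y)-\frac{c_k\gamma}{6\sqrt n}(y^2-1)\phi(y)+o(n^{-1/2}), \tag{3.1}
$$

*uniformly in $y$ and in $k$ with $\delta\le p\le1-\delta$.*

We can now state Babu's theorem.

**THEOREM 3.2.** *Suppose that $Y_1$ is non-lattice and $E|Y_1|^3<\infty$. With probability 1,*

$$
\sqrt n\sup_y|D_S(y\sigma_n)-\Phi(y)|\to0,\qquad \sqrt n\sup_y|D_H(y\sigma_n)-\Phi(y)|\to0, \tag{3.2}
$$

*and, for $k=[\lambda n]$ with $\lambda=(1-1/\sqrt5)/2$,*

$$
\sqrt n\sup_y\big|J_k(y\sigma_n)-P(\sqrt n(\bar Y-\mu)\le y\sigma)\big|\to0. \tag{3.3}
$$

Babu's standing assumption is that $E|Y_1|^{3+\epsilon}<\infty$ for some $\epsilon>0$. He denotes the histogram in (3.3) by $D_{S_k}$, but the statistic $Z_k$ from which he derives the assertion has the normalization of $J_k$. This normalization is necessary: by (2.1) and (3.1), the unstandardized histogram tends to $\Phi(y\sqrt{\lambda/(1-\lambda)})$.

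PROOF. Put $d=p-1/2$, and first let $|d|\le1/4$. As a function of $p$, $\Phi(y\sqrt{p/q})$ has derivative $2y\phi(y)$ at $1/2$. Its second derivative is bounded on $[1/4,3/4]$ uniformly in $y$, because $x\phi(x)$ and $x^2\phi'(x)$ are bounded. Also $c_kn^{-1/2}=O(|d|n^{-1/2})=O(d^2+n^{-1})$. Hence (2.1) and (3.1) give

$$
D_{S_k}(y\sigma_n)=\Phi(y)+2y\phi(y)\,d+O(d^2)+o(n^{-1/2}), \tag{3.4}
$$

uniformly in $y$ and $k$. For $|d|>1/4$ the term $O(d^2)$ absorbs all the others, so (3.4) holds uniformly for $0\le k\le n$.

Taking $k=[n/2]$ proves (3.2) for $D_H$. The histogram $D_S$ is the average of $D_{S_k}$ over a binomial $(n,1/2)$ size $k$. Under this average $Ed=0$ and $Ed^2=1/(4n)$, which proves (3.2) for $D_S$.

Finally, under our hypotheses the classical i.i.d. expansion (Feller (1971), Section XVI.4, Theorem 1) states that

$$
P(\sqrt n(\bar Y-\mu)\le y\sigma)=\Phi(y)-\frac{\gamma}{6\sqrt n}(y^2-1)\phi(y)+o(n^{-1/2}),
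$$

uniformly in $y$. Since $1-2\lambda=1/\sqrt5$ and $\lambda(1-\lambda)=1/5$, we have $c_{[\lambda n]}\to1$. Comparison with (3.1) gives (3.3). ∎

## 4. Bahadur's representation for subsample quantiles

This section is independent of Section 3. Let $X_1,X_2,\dots$ be independent with continuous distribution functions, and let $G_n$ be the average of the first $n$ of these functions. Write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. Fix $0<\tau<1$ and put $\xi=G_n^{-1}(\tau)$. Assume that there are constants $\epsilon,K>0$ and $\theta\ge1/2$ such that $G_n$ has a derivative $g_n$ on $(\xi-\epsilon,\xi+\epsilon)$, with

$$
|g_n(x)-g_n(y)|\le K|x-y|^\theta\ \text{ on this interval},\qquad \liminf_{n\to\infty}g_n(\xi)>0. \tag{4.1}
$$

Let $F_n$ and $F_s$ be the empirical distribution functions of the sample and of the subsample $s$. Put $\hat\xi=F_n^{-1}(\tau)$, $\hat\xi_s=F_s^{-1}(\tau)$ and $\eta=(\log n)/n$.

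**THEOREM 4.1.** *Under these assumptions, let $s$ be uniform on $H$ or uniform on $S$, independently of the data. There is a constant $A$ such that, with joint probability $1-O(n^{-4})$, the following expressions are defined and satisfy*

$$
|(\hat\xi_s-\hat\xi)g_n(\hat\xi)-(\tau-F_s(\hat\xi))|\le A\eta^{3/4}, \tag{4.2}
$$

$$
|(\hat\xi-\xi)g_n(\xi)-(\tau-F_n(\xi))|\le A\eta^{3/4}. \tag{4.3}
$$

*With probability 1, (4.3) holds for all large $n$.*

This contains Theorem 4.1 of Babu (1992), where $\theta>1/2$ and the bound is $An^{-3/4}\log n$. The proof, given in the Appendix, uses the grid argument of Bahadur (1966). It passes from $S$ to $H$ at a polynomial cost, as Babu does in the last step of his proof. The saving comes from comparing $F_s$ with $G_n$ rather than with $F_n$. One estimate then serves for both the sample and the subsample, and the exact distribution of $\hat\xi_s$ is not needed.

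## Appendix

**LEMMA A.1.** *Let $a_1,\dots,a_n$ be real numbers with $\sum a_j=0$ and $\sum a_j^2=1$. For a uniform random permutation $\pi$, put $W_m=a_{\pi(1)}+\dots+a_{\pi(m)}$ and $f_m(t)=Ee^{itW_m}$. Then, for $0<k<n$ and all real $t$,*

$$
\Big|f_k(t)-\prod_j(q+pe^{ita_j})\Big|\le\frac{t^2+t^4}{n}, \tag{A.1}
$$

$$
|f_k(t)|\le(n+1)\exp\Big\{-pq\Big(n-\Big|\sum_je^{ita_j}\Big|\Big)\Big\}. \tag{A.2}
$$

PROOF. Fix $t$, write $f_m=f_m(t)$, and let $N$ be binomial $(n,p)$. Multiplying out gives

$$
\prod_j(q+pwe^{ita_j})=\sum_{m=0}^nP(N=m)f_mw^m. \tag{A.3}
$$

In particular, the product in (A.1) is $Ef_N$.

Put $v_j=e^{ita_j}-1$. For $0\le m\le n-2$,

$$
\Delta_m:=f_{m+2}-2f_{m+1}+f_m=E\big[e^{itW_m}v_{\pi(m+1)}v_{\pi(m+2)}\big].
$$

Since $W_{n-m}$ is distributed as $-W_m$, we have $\Delta_{n-2-m}=\overline{\Delta_m}$. To bound $|\Delta_m|$ we may therefore assume that $m\le n/2-1$. Condition on the first $m$ draws, and let $R$ be the set of remaining indices. The conditional mean of $v_{\pi(m+1)}v_{\pi(m+2)}$ is

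$$
\frac{(\sum_Rv_j)^2-\sum_Rv_j^2}{(n-m)(n-m-1)},
$$

and the denominator is at least $n^2/4$. From $|v_j|\le|ta_j|$, $|v_j-ita_j|\le t^2a_j^2/2$ and $\sum_Ra_j=-W_m$ we get

$$
\sum_R|v_j|^2\le t^2,\qquad \Big|\sum_Rv_j\Big|\le|tW_m|+\frac{t^2}2.
$$

As $EW_m^2=m(n-m)/\{n(n-1)\}\le1/2$, it follows that

$$
|\Delta_m|\le\frac4{n^2}\Big(2t^2EW_m^2+\frac{t^4}2+t^2\Big)\le\frac{8(t^2+t^4)}{n^2}.
$$

Summing second differences twice, on either side of $k$, gives

$$
|f_N-f_k-(N-k)(f_{k+1}-f_k)|\le\tfrac12(N-k)(N-k-1)\max_m|\Delta_m|.
$$

Now $E(N-k)=0$ and $E(N-k)(N-k-1)=npq\le n/4$. Taking expectations proves (A.1).

For $|z|=1$ we have $|q+pz|^2=1-2pq(1-\operatorname{Re}z)\le\exp\{-2pq(1-\operatorname{Re}z)\}$. So on $|w|=1$ the polynomial (A.3) is bounded in modulus by the exponential in (A.2). By Cauchy's inequality the same bound holds for its coefficient $P(N=k)f_k$, and (2.2) gives (A.2). ∎

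PROOF OF THEOREM 3.1. Fix a sample sequence along which the empirical distribution converges weakly to that of $Y_1$, and its first three moments and third absolute moment converge to those of $Y_1$. Almost every sequence has these properties. The empirical characteristic function $\chi_n(u)=n^{-1}\sum e^{iuY_j}$ then converges to $Ee^{iuY_1}$ uniformly on compact sets. All estimates below are for large $n$ and are uniform in $\delta\le p\le1-\delta$.

Put $a_j=(Y_j-\bar Y)/(\sigma_n\sqrt n)$. Then $\sqrt n\sum a_j^3\to\gamma$ and $\sum|a_j|^3=O(n^{-1/2})$. Consequently

$$
\max_j|a_j|=O(n^{-1/6}),\qquad \sum_ja_j^4=O(n^{-2/3}). \tag{A.4}
$$

The function $y\mapsto J_k(y\sigma_n)$ is the distribution function of $W_k/\sqrt{pq}$, whose characteristic function is $\psi(t)=f_k(t/\sqrt{pq})$. With $b=c_k\sum a_j^3=O(n^{-1/2})$, define

$$
\Psi(y)=\Phi(y)-\frac b6(y^2-1)\phi(y),\qquad \psi_0(t)=\int e^{ity}d\Psi(y)=e^{-t^2/2}\Big(1+\frac b6(it)^3\Big).
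$$

Fix $M>0$. Since $|\Psi'|\le1$, Esseen's smoothing inequality (Feller (1971), Section XVI.3, Lemma 2) gives

$$
\sup_y|J_k(y\sigma_n)-\Psi(y)|\le\frac1\pi\int_{|t|\le M\sqrt n}\frac{|\psi(t)-\psi_0(t)|}{|t|}\,dt+\frac{24}{\pi M\sqrt n}. \tag{A.5}
$$

As $M$ is arbitrary, (3.1) follows if the integral is $o(n^{-1/2})$.

*The range $|t|\le\log n$.* For $|x|\le1/2$, Taylor's formula gives, uniformly in $p$,

$$
\log(q+pe^{ix})=ipx-\frac{pq}2x^2+\frac{pq(q-p)}6(ix)^3+O(x^4).
$$

By (A.4) we may put $x=ta_j/\sqrt{pq}$ and sum over $j$. This yields

$$
\prod_j\big(q+pe^{ita_j/\sqrt{pq}}\big)=\exp\Big\{-\frac{t^2}2+\frac b6(it)^3+O(t^4n^{-2/3})\Big\}=\psi_0(t)+O(t^4n^{-2/3}).
$$

The last step uses $e^z=1+z+O(|z|^2)$ with $|z|^2=O(t^6/n)=O(t^4n^{-2/3})$. By (A.1), $\psi(t)$ differs from this product by $O((t^2+t^4)/n)$. The range therefore contributes $O(n^{-2/3}(\log n)^4)=o(n^{-1/2})$ to (A.5).

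*The range $\log n<|t|\le M\sqrt n$.* Put $u=t/(\sigma_n\sqrt{npq})$, so that $|u|\le L:=2M/(\sigma\delta)$. There is a $c>0$ such that, for all large $n$,

$$
1-|\chi_n(u)|\ge cu^2\qquad(|u|\le L).
$$

Indeed, on a small fixed neighborhood of zero this follows from $|\chi_n(u)|=1-\sigma_n^2u^2/2+O(|u|^3)$, where the remainder is uniform in $n$ because the third absolute moments are bounded. On the rest of $[-L,L]$ it follows from uniform convergence and non-latticeness. Now (A.2) gives

$$
|\psi(t)|\le(n+1)\exp\{-npq(1-|\chi_n(u)|)\}\le(n+1)e^{-ct^2/\sigma_n^2}.
$$

Thus on this range both $\psi$ and $\psi_0$ tend to zero uniformly, faster than every power of $1/n$. The contribution to (A.5) is again $o(n^{-1/2})$. ∎

The rest of the Appendix concerns only Section 4. We use the same letter for a distribution function and its measure, and abbreviate $G_n$ to $G$.

**LEMMA A.2.** *In the setting of Theorem 4.1 there is a constant $C$ such that, with probability $1-O(n^{-4})$, the set $s$ is non-empty and both $F=F_n$ and $F=F_s$ satisfy*

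$$
|F(I)-G(I)|\le C\big(\sqrt{\eta G(I)}+\eta\big) \tag{A.6}
$$

*for all intervals $I$, including points and unbounded intervals.*

PROOF. First let $s$ be a Bernoulli sample of rate $r\in\{1/2,1\}$, and put $\nu(I)=(rn)^{-1}\#\{j\in s:X_j\in I\}$. Then $B=rn\nu(I)$ is a sum of independent indicators with mean $rnG(I)$. For such a sum, Bernstein's inequality gives

$$
P\big(|B-EB|>\sqrt{2xEB}+x\big)\le2e^{-x}\qquad(x>0).
$$

Divide the line into $n$ intervals of $G$-measure $1/n$. Apply the inequality with $x=7\log n$ to each of the at most $n^2$ unions of consecutive intervals. Outside an event of probability $2n^{-5}$, $\nu$ satisfies (A.6) on all these unions. Any interval lies between two such unions, the smaller possibly empty, whose $G$-measures differ by at most $2/n$. So $\nu$ satisfies (A.6) on every interval, with a larger $C$.

In particular $\nu(\mathbb R)=1+O(\sqrt\eta)$. Since $G(I)\le\sqrt{G(I)}$, the bound passes to $F_s=\nu/\nu(\mathbb R)$ after another increase of $C$. Rates $1$ and $1/2$ give the lemma for $F_n$ and for $S$, with exceptional probability $O(n^{-5})$. Conditioning on $|s|=[n/2]$ gives the scheme $H$, and by (2.2) it multiplies this probability by at most $n+1$. ∎

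PROOF OF THEOREM 4.1. Work on the event of Lemma A.2; all implied constants are non-random. By (4.1), for large $n$ the derivative $g_n$ is bounded away from zero on an interval of fixed length centered at $\xi$. Hence $G(z)=\tau+O(\sqrt\eta)$ implies $z=\xi+O(\sqrt\eta)$.

Let $F$ be $F_n$ or $F_s$, and put $x=F^{-1}(\tau)$. Applying (A.6) to $\{x\}$ gives $F(x)=\tau+O(\eta)$. Applying it to $(-\infty,x]$ then gives $G(x)=\tau+O(\sqrt\eta)$.

Now let $z$ be any point with $G(z)=\tau+O(\sqrt\eta)$. The interval between $x$ and $z$ has length and $G$-measure $O(\sqrt\eta)$. By (A.6), the mean value theorem and (4.1),

$$
\tau-F(z)=G(x)-G(z)+O(\eta^{3/4})=(x-z)g_n(z)+O(\eta^{(1+\theta)/2}+\eta^{3/4}).
$$

Since $\theta\ge1/2$, the choice $(F,z)=(F_n,\xi)$ gives (4.3), and the choice $(F,z)=(F_s,\hat\xi)$ gives (4.2). The almost sure assertion follows from the Borel–Cantelli lemma. ∎
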